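# One Step Late: Genericity and the Limits of Safe Learning under Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Learning in games; Imperfect monitoring; Information lag*

**Abstract.** An agent repeatedly plays an unknown finite-horizon multi-stage game against a fully informed opponent whose actions it never sees. If states and payoffs are observed at once, the safety level can be obtained in polynomially many episodes. We show that a lag of one step can make exponentially many episodes necessary, even in deterministic games where no payoff occurs more than twice in a row of a stage matrix. In generic games, where no payoff is repeated in a row, polynomially many episodes suffice under every lag, provided that all observations arrive by the end of the episode. The positive result gives $\tilde O(\sqrt K)$ regret over $K$ episodes. It extends to finite stochastic games with hidden states and pairwise distinct, exactly observed payoffs. Our bounds concern the number of episodes, not running time.

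## 1 Introduction

The safety level of a game is the expected payoff that an agent who knows the game can guarantee against every opponent. A basic question about learning in games is what an agent who does not know the game must observe in order to do as well. In particular, must it see the opponent's actions?

For games with observable states, the answer so far has been no. In repeated games, Auer et al. [3] obtain the safety level from the agent's own payoffs. In stochastic games, R-max [4] obtains it under perfect monitoring, that is, with the opponent's actions observed. Kuminov and Tennenholtz [10] removed this requirement for deterministic multi-stage games that are *generic*: the payoffs in each row of each stage matrix are distinct. They asked whether genericity can be relaxed. Later work dispensed with it. Tian et al. [19] obtain regret $\tilde O(K^{2/3})$ against the safety level in $K$ episodes of any finite Markov game, and Liu et al. [13] obtain $\tilde O(\sqrt K)$. These results suggest that imperfect monitoring costs at most a polynomial factor, and that genericity is only a technical convenience.

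All of these algorithms see the current state before they act. Suppose instead that observations arrive late. Information lag is an old topic for known games [18, 12]. Without an opponent it does not obstruct learning: polynomially many episodes suffice when the states are revealed by the end of the episode [7, 11]. With an opponent, the closest work is that of Liu, Szepesvári and Jin [14] on weakly revealing partially observable games. They obtain the safety level when the opponent's actions and observations are shown after each episode, and prove hardness when they are not. That hardness result concerns games whose states are never shown to the agent. The exponential lower bound in [19] concerns a stronger benchmark, the best policy in hindsight. Neither settles whether the safety level is learnable when the states are merely late.

We show that, once there is a lag, genericity marks the boundary between polynomial and exponential learning. Throughout, the learner is compared with an agent who knows the game and suffers the same lag.

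On the negative side, a lag of one step forces exponentially many episodes in deterministic games where each payoff occurs at most twice in a row. In these games an informed agent guarantees $0.98$ per episode, while a learner can be held to $0.03$. The same games are polynomially learnable if the late observations include the opponent's action. Thus perfect and imperfect monitoring are exponentially far apart, although the agent sees every state and every payoff.

On the positive side, we give an algorithm with polynomial $\tilde O(\sqrt K)$ regret in generic games, whatever the agent sees during an episode, as long as it receives its observations at the end. The algorithm also handles random transitions and states that are never observed. In particular, it learns the safety level of any finite one-sided partially observable game [8] with distinct payoffs, using only the agent's own signals and exact payoffs. It is not computationally efficient. Planning with late observations is NP-hard already for a known Markov decision process, when the lag is part of the input [20].

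From [10] we take the idea that genericity forces linear relations among the frequencies of payoffs in different rows. Under a lag these relations must be tested conditionally on exponentially many histories, and we do so through fictitious side bets. Using zero-mean payments to turn an expected payoff into a pathwise one is familiar from duality in stochastic control [17, 5]. Betting is used for robust estimation in [2]. Our bound on the number of epochs is a standard volume argument [1, 9], and the random checks in our lower bound follow the spirit of [15].

## 2 The setting

**Definition 1.** *A multi-stage game consists of a finite set of states $S$ with a designated initial state, finite action sets $X_1$ for the agent and $X_2$ for the opponent, payoff matrices $U_s:X_1\times X_2\to[0,1]$, a transition function $f:S\times X_1\times X_2\to S$, and a horizon $T$. Its multiplicity is the largest number of times that one value occurs in one row of one matrix $U_s$. The game is generic if its multiplicity is $1$.*

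We use the following conventions.

- An *episode* consists of $T$ steps from the initial state. The game is reset between episodes.
- At step $t$ the players simultaneously choose $a_t\in X_1$ and $b_t\in X_2$. The *report* of the step is $(s_t,U_{s_t}(a_t,b_t),s_{t+1})$. It does not include $b_t$.
- Under *lag* $\tau\ge0$, the agent chooses $a_t$ knowing its own earlier actions and the reports of steps $1,\dots,t-1-\tau$. Outstanding reports are delivered at the reset. Lag $0$ is the observation model of [10].
- As in [10], the opponent knows the game and the whole history of play, including the current state.
- The *safety level* $V$ is the largest expected total payoff in one episode that an agent who knows the game can guarantee under the given lag.
- $U^k$ denotes the agent's total payoff in episode $k$. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1\{\cdot\}$ for an indicator.

A class of games is *polynomially learnable* under lag $\tau$ if some algorithm has the following property. Given $\epsilon,\delta$ and the sizes $|S|,|X_1|,|X_2|,T$, it plays a number $K$ of episodes that is polynomial in these sizes, $1/\epsilon$ and $1/\delta$. In every game of the class and against every opponent,
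$$\Pr\Big[\frac1K\sum_{k=1}^K U^k\ge V-\epsilon\Big]\ge1-\delta .$$

Our results combine into the following classification.

**Theorem 1.** *Let $\kappa\ge1$ and $\tau\ge0$ be integers. The multi-stage games of multiplicity at most $\kappa$ are polynomially learnable under lag $\tau$ if and only if $\kappa=1$ or $\tau=0$.*

### 2.1 Ties without a lag

The case $\tau=0$ is known in substance [19, 13]. Those papers state their results for opponents who use a Markov policy within each episode, so we include a short proof for our stronger opponent. It is a block version of the V-learning method used in [19].

**Proposition 1.** *The class of all multi-stage games is polynomially learnable under lag $0$.*

*Proof.* We use the bandit algorithm Exp3.P [3, 6]. Over $B$ rounds with adaptively chosen gains in $[0,T]$, its regret is $O(T\sqrt{B|X_1|\log(|X_1|/\delta')})$ with probability at least $1-\delta'$. Put $\epsilon'=\epsilon/(4T)$ and $\delta'=\delta/(KT)$, and choose $B$ so that this bound is at most $\epsilon'B$.

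Let $V_t(s)$ be the value of the game from state $s$ at step $t$. Keep estimates $v_t(s)$, initially $T-t+1$, with $v_{T+1}=0$. Divide the visits to each pair $(s,t)$ into blocks of $B$. In each block run a fresh copy of Exp3.P, whose gain is the payoff plus the current estimate $v_{t+1}$ of the next state. If a completed block has average gain $\bar g\le v_t(s)-2\epsilon'$, lower $v_t(s)$ to $\bar g+\epsilon'$ at the end of that episode.

With probability at least $1-\delta$, all completed blocks meet their regret bound. We claim that then $v_t\ge V_t$ always. Indeed, while $v_{t+1}\ge V_{t+1}$, the optimal mixed action at $(s,t)$ gains at least $V_t(s)$ against every column. Hence some row averages at least $V_t(s)$ over the block, and $\bar g+\epsilon'\ge V_t(s)$.

It follows that each estimate is lowered at most $T/\epsilon'$ times. By telescoping, $\sum_k(V-U^k)$ is at most the sum, over all steps, of $v_t(s_t)$ minus the gain. A completed block that lowers nothing contributes at most $2\epsilon'B$, and any other block at most $BT$. The total is at most
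$$2\epsilon'KT+|S|T(T/\epsilon'+1)BT,$$
which is at most $\epsilon K$ for a polynomially large $K$. □

### 2.2 Ties with a lag

**Theorem 2.** *Fix a lag $\tau\ge1$. There are families of multi-stage games of multiplicity $2$, each game with an opponent who uses the same strategy in every episode, with the following properties. The learning algorithm may know the family and may use unlimited computation.*

*(a) For $n\ge2$ and $m\ge16$, there is a family with horizon $n+2$ and $\mathrm{poly}(n,m)$ states and actions. For every algorithm and every $K\le (m/4)^{n/2}/(32n^2m)$, some game in it has*
$$E\Big[\frac1K\sum_{k\le K}U^k\Big]\le V-\frac1{128n^2m}.$$

*(b) For $n\ge2$, there is a family with $\mathrm{poly}(n)$ horizon, states and actions, in which every game has $V\ge0.98$. For every algorithm and every $K\le c_0\,2^n/n^4$, where $c_0>0$ is an absolute constant, some game in it has*
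$$E\Big[\frac1K\sum_{k\le K}U^k\Big]\le0.03 .$$

The games hide a word $\theta\in[m]^n$, and the agent spells out a guess one letter at a time. The state is too small to store the guess. The lag, however, lets the opponent run random audits that hold the agent to it. At the last step, the opponent punishes any guess far from $\theta$ in a way that reveals nothing else about $\theta$.

**A trial.** Let $Z=[n]\times[m]$ be the set of *cells*, and let $N=nm$. The *graph* of a word $c\in[m]^n$ is the set of cells $\{(j,c_j):j\in[n]\}$. Fix a bijection $y:[N]\to Z$. For each $\theta$, fix a bijection $\sigma_\theta:[N]\to Z$ that maps $[n]$ onto the graph of $\theta$.

A trial lasts $n+1$ steps. At step $t$ the agent plays $(c_t,z_t,\rho_t)\in[m]\times Z\times\{1,2\}$ and the opponent plays $(i_t,\chi_t)\in[N]\times\{0,1\}$. The agent's *guess* is $(c_1,\dots,c_n)$. For $t\le n$, we say that the opponent *audits* the cell $y(i_t)$ if $\chi_t=1$, and we set
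$$r_t=n\chi_t\big(\mathbf 1\{z_{t+1}=y(i_t)\}-\mathbf 1\{z_t=y(i_t)\}\big)+\mathbf 1\{z_{t+1}=(t,c_t)\}.$$
Writing $z,\rho,i,\chi$ for the choices at step $n+1$, we set
$$r_*=\begin{cases}n+\tfrac34-n(N+1)\,\mathbf 1\{z=\sigma_\theta(i)\}&\text{if }\rho=1,\\[2pt] (N+1)\,\mathbf 1\{i-1+\chi\le n\}-n-\tfrac34&\text{if }\rho=2.\end{cases}$$
The *score* of the trial is $R=\sum_{t=1}^n r_t-1+r_*$. Its terms are multiples of $1/4$, and their absolute values sum to at most $C=2n^2m$.

Each step has a *label*, which is all that the agent will learn about the opponent's action. For $t\le n$ the label is the action $(i_t,\chi_t)$ itself. At step $n+1$ it is $\sigma_\theta(i)$ if $\rho=1$, and $i-1+\chi$ if $\rho=2$. Two facts are immediate.

1. Given the step and the agent's action, at most two actions of the opponent have the same label.
2. Every term of the score is a function of the agent's actions and the labels, and this function does not depend on $\theta$.

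**Lemma 1 (The informed agent).** *An agent who knows $\theta$ can guarantee $E[R]\ge0$ without using any observation.*

*Proof.* Play $c_t=\theta_t$ for $t\le n$. Draw every $z_t$ uniformly from the graph of $\theta$ and every $\rho_t$ uniformly from $\{1,2\}$, all independently.

The pair $(i_t,\chi_t)$ is independent of $(z_t,z_{t+1})$, and these two cells have the same law. So the audit term has mean zero, and $E[r_t]=1/n$. Given the opponent's last action, the mean of $r_*$ is
$$\tfrac{N+1}2\big(\mathbf 1\{i-1+\chi\le n\}-\mathbf 1\{i\le n\}\big)\ge0 .\qquad\square$$

**The opponent.** At each step $t\le n$, the opponent draws a fresh uniform $j_t\in[n]$. If $j_t<t$, it audits the cell $(j_t,c_{j_t})$. Otherwise it plays $(1,0)$.

At step $n+1$, let $I$ be the graph of the guess. Define
$$\ell_i=i+\frac{|I\cap\sigma_\theta([i])|}{n}\quad(0\le i\le N),\qquad \gamma_i=\begin{cases}n+\frac12&\text{if }i=n+1,\\ i&\text{for other }i\in[N].\end{cases}$$
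Both sequences are increasing, with $\ell_0=0$ and $\ell_N=N+1$. The opponent draws $\xi$ uniformly from $(0,N+1]$. It plays the index $i$ with $\ell_{i-1}<\xi\le\ell_i$, together with $\chi=\mathbf 1\{\xi>\gamma_i\}$.

We compare this with an *ideal trial*, which does not involve $\theta$. Its first $n$ steps are the same, and its last label is generated directly:

- If $\rho=1$, the label is the cell $z'$ with probability $(1+\mathbf 1\{z'\in I\}/n)/(N+1)$.
- If $\rho=2$, the label is $|\{i\in[N]:\gamma_i<\xi\}|$, for a uniform $\xi\in(0,N+1]$.

Its score is computed from the labels, using fact 2. Call a guess *close* if it agrees with $\theta$ in more than $n/2$ positions.

**Lemma 2 (Concealment).** *If the guess is not close, then, given the earlier steps and the agent's last action, the last label has the same law in the real and ideal trials.*

*Proof.* For $\rho=1$, this follows from $\ell_i-\ell_{i-1}=1+\mathbf 1\{\sigma_\theta(i)\in I\}/n$.

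For $\rho=2$, note that $\ell_{i-1}\le i\le\ell_i$ for every $i$. Since the guess is not close, also $\ell_n\le n+\frac12\le\ell_{n+1}$. Hence $\ell_{i-1}\le\gamma_i\le\ell_i$ for every $i$.

Suppose $\ell_{i-1}<\xi\le\ell_i$. Then $\gamma_{i'}<\xi$ for all $i'<i$, and $\gamma_{i'}\ge\xi$ for all $i'>i$. So exactly $i-1+\chi$ of the numbers $\gamma_{i'}$ lie below $\xi$, and the two labels coincide. □

**Lemma 3 (Punishment).** *Suppose that the agent chooses its action at step $t+1$ without the label of step $t$, for every $t\le n$. Then $E[R]\le-1/4$ in an ideal trial, conditionally on everything that preceded the trial.*

In expectation, the audits add up to a fine of $1$ for a last cell outside the graph of the guess. This cancels what the agent could gain by abandoning its guess at the last step.

*Proof.* Let $\Phi_t=\sum_{j<t}\mathbf 1\{z_t=(j,c_j)\}$. Thus $\Phi_1=0$ and $\Phi_{n+1}=\mathbf 1\{z\in I\}$. By assumption, $j_t$ is independent of the agent's actions at steps $1,\dots,t+1$. Averaging over $j_t$ gives $E[r_t]=E[\Phi_{t+1}-\Phi_t]$, and so
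$$E[R]=E[\Phi_{n+1}-1+r_*].$$
Now condition on all of the agent's actions in the trial. If $\rho=1$, the mean of $r_*$ is $\frac34-\Phi_{n+1}$. If $\rho=2$, the label is at most $n$ exactly when $\xi\le n+\frac12$, so the mean of $r_*$ is $-\frac14$. In both cases the conditional mean of $\Phi_{n+1}-1+r_*$ is at most $-\frac14$. □

*Proof of Theorem 2.* An episode consists of $M$ trials followed by one final step, so $T=M(n+1)+1$. The label of the final step is the opponent's action.

The state records the step number, the agent's previous action, the previous label, and the sum of the score terms determined so far. This sum is a multiple of $1/4$ in $[-MC,MC]$. The transitions are deterministic, and the number of states is $\mathrm{poly}(n,m,M)$.

Encode each kind of label by distinct integers in $[2N]$, independently of $\theta$. Every step pays the code of its label times $1/(128CNT)$. These payments total at most $1/(64C)<0.01$ per episode. The final step also pays a *prize* in $[0,0.99]$, specified below, that depends only on the total score stored in the state.

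Within a row, the payoff determines the label, so the multiplicity is $2$ by fact 1. By fact 2, the reports up to any step are a function of the agent's actions and the labels up to that step, and this function does not depend on $\theta$. In particular, a lag $\tau\ge1$ gives the hypothesis of Lemma 3.

Fix an algorithm and draw $\theta$ uniformly. The *ideal process*, in which all trials are ideal, is independent of $\theta$. By a union bound over sets of positions, each guess in it is close with probability at most
$$p=2^nm^{-n/2}.$$
By Lemma 2, the real and ideal processes can be coupled so that the agent's actions and the labels agree until the first close guess. They therefore agree throughout $K$ episodes, except with probability at most $KMp$.

(a) Take $M=1$ and the prize $(R+C)/(4C)$. Lemma 1 gives $V\ge1/4$. For $K\le1/(16Cp)$, which is the stated range, Lemma 3 and the coupling give
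$$E[R]\le-\tfrac14+2CKp\le-\tfrac18$$
in each of the first $K$ episodes. The expected payoff of each is thus at most $\frac14-\frac1{32C}+\frac1{64C}=\frac14-\frac1{128n^2m}$.

(b) Take $m=16$, so that $p=2^{-n}$, and take $M=640C^2=O(n^4)$. The prize is $0.99$ if the total score is at least $-M/8$, and $0$ otherwise. By the Hoeffding–Azuma inequality, the total score deviates from the sum of the conditional means of the trials by $M/8$ or more, in a given direction, with probability at most
$$e^{-M/(128C^2)}=e^{-5}<0.01 .$$
Lemma 1 then gives $V\ge0.99^2>0.98$. By Lemma 3, an ideal episode wins the prize with probability less than $0.01$. For $K\le2^n/(100M)$, the expected payoff of each real episode is therefore at most $0.01+0.01+KMp\le0.03$.

In both parts, the bound on the average payoff holds for a random $\theta$, and hence for some fixed $\theta$. □

With $m=n\ge 16$, part (a) gives a lower bound of $2^{\Omega(T\log T)}$ episodes for games of size polynomial in $T$. The small payments serve only to make the multiplicity $2$. Without them, all payoffs before the final step are zero and the proof is unchanged. So, for unrestricted multiplicity, the lower bound holds even if payoffs are observed at once and only the state is late.

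### 2.3 Games without ties

We prove the positive result in a more general model.

**Definition 2.** *A game with reports has finite sets $S,X_1,X_2$, a horizon $T$, an initial distribution $\beta_*$ on $S$, and a finitely supported kernel $P(o,s'\mid s,a,b)$ that generates a report $o$ and a next state $s'$. Each report displays the payoff of its step, a number in $[0,1]$.*

*A record is a pair $e=(a,o)$ such that $P(o\mid s,a,b)>0$ for some $(s,b)$. We write $\mathcal E$ for the set of records and $u(e)$ for the displayed payoff. The game is decodable if, for every record $e$, this pair $(s,b)$ is unique. We then denote it by $(s(e),b(e))$.*

The agent is not told $P$, $\mathcal E$, or the decoding maps $s(\cdot)$ and $b(\cdot)$. In particular, it is not told which records of different actions come from the same move of the opponent.

During an episode, the agent sees only a *view* of the records generated so far. The view is an arbitrary known function of their sequence, from which the agent's own earlier actions and earlier views can be recovered. A lag is one example. All reports are delivered at the reset.

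A *policy* $\pi$ assigns a mixed action to each sequence of fewer than $T$ records, and depends on that sequence only through its view. The opponent remains fully informed, and $V$ is the largest expected total payoff that a policy can guarantee.

The following games are decodable.

- Generic multi-stage games, with $|\mathcal E|\le|S||X_1||X_2|$. With random transitions they remain decodable, with $|\mathcal E|\le|S|^2|X_1||X_2|$.
- Stochastic games with hidden states, where a report consists of the payoff $U_s(a,b)$ and a random signal from a finite set, provided that $(s,b)\mapsto U_s(a,b)$ is one-to-one for each $a$. This holds for Lebesgue-almost every payoff table. The view may, for example, contain the signals and withhold the payoffs.
- Games with arbitrary payoffs whose reports include the state and the opponent's action. This is perfect monitoring in hindsight.

Our goal is to obtain $V$ in every decodable game.

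## 3 The algorithm

The main ideas are as follows.

- The agent adds fictitious *bets* to its payoffs. They are settled after the episode, so they may depend on records that were hidden during play.
- Some bets are *fair*: their mean is zero whatever the players do. In a decodable game, fair bets can insure a safety-level policy completely, so that payoff plus winnings is at least $V$ on every play.
- The agent does not know which bets are fair. It keeps an ellipsoid of permitted bets, and picks the policy and bets with the best worst-case total.
- If its real payoff stays below $V$, its bets must be winning. Large winnings let it shrink the ellipsoid. The fair bets lie in a linear space of polynomial dimension, and only polynomially many such updates can occur.

The algorithm is given $X_1$, $T$, the view function, a bound $D\ge|\mathcal E|$, the number of episodes $K$, and $\delta\in(0,1)$. It uses the parameters
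$$d=(|X_1|+1)D+1,\qquad J=\lceil d\log_2(1+KT)\rceil,$$
$$\iota=4\ln(2K^2T^2/\delta),\qquad L=2T\sqrt{d(J+1)} .$$

We need the following notation.

- A *bet* is a real vector $g$. It has a coordinate $g(e,a')$ for each $(e,a')\in\mathcal E\times X_1$, and a coordinate $g(e^-)$ for each $e^-\in\mathcal E\cup\{*\}$. The symbol $*$ stands for the previous record at the first step. There are at most $d$ coordinates.
- If the previous record is $e^-$, the agent's mixed action is $x$, and the new record is $e$, the bet pays
$$\langle g,\psi(e^-,x,e)\rangle=g(e^-)+\sum_{a'\in X_1}x(a')\,g(e,a').$$
This defines the vector $\psi(e^-,x,e)$, which satisfies $\|\psi\|^2\le2$.
- Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.
- $\hat{\mathcal E}$ is the set of records seen so far. A coordinate is *known* if it involves no record outside $\hat{\mathcal E}$.
- Given a positive definite matrix $A$, a bet is *permitted* if it is supported on known coordinates and $g^\top Ag\le L^2$.
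- A *plan* consists of a policy $\pi$ and a permitted bet $g_h$ for each sequence $h$ of fewer than $T$ records from $\hat{\mathcal E}$. For other sequences we put $g_h=0$. On views that no sequence from $\hat{\mathcal E}$ produces, $\pi$ is uniform.
- Writing $h_t=(e_1,\dots,e_{t-1})$ and $e_0=*$, the *floor* of a plan is
$$\min_{e_1,\dots,e_T\in\hat{\mathcal E}}\ \sum_{t=1}^T\Big(u(e_t)+\big\langle g_{h_t},\psi(e_{t-1},\pi(h_t),e_t)\big\rangle\Big).$$
It is $+\infty$ if $\hat{\mathcal E}$ is empty. By compactness, some plan has the largest floor.

The algorithm starts with $\hat{\mathcal E}=\emptyset$, the identity matrix $A$, a square matrix of counters $Y=0$, and a step count $\nu=0$. In each episode it does the following.

1. **Plan.** Choose a plan $(\pi,(g_h))$ with the largest floor.
2. **Play.** Follow $\pi$ for $T$ steps, and collect the records $e_1,\dots,e_T$ at the reset.
3. **Count.** For each $t$, let $g_t=g_{h_t}$, $\psi_t=\psi(e_{t-1},\pi(h_t),e_t)$ and $\lambda_t=A^{1/2}g_t/L$. Set
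$$Y:=Y+\sum_{t=1}^T\psi_t\lambda_t^\top,\qquad\nu:=\nu+T,$$
and add the records to $\hat{\mathcal E}$.
4. **Update.** If $\|A^{-1/2}Y\|_F^2\ge\iota\nu$, set $A:=A+YY^\top/(\iota\nu)$, and then set $Y:=0$ and $\nu:=0$.

Outside the known coordinates, $Y$ vanishes and $A$ is an identity block. So the algorithm needs to store only known coordinates, although the analysis uses all of them.

## 4 The analysis

**Theorem 3.** *Consider a decodable game with at most $D$ records and any view function, with all reports delivered at the reset. Against every opponent, with probability at least $1-\delta$, the algorithm satisfies, for all $k\le K$,*
$$kV-\sum_{i=1}^kU^i\ \le\ 4d(J+1)T^{3/2}\sqrt{\iota K}\ =\ \tilde O\big(|X_1|^2D^2T^{3/2}\sqrt K\big).$$

Here $\tilde O$ hides logarithmic factors in $K$, $T$ and $1/\delta$. The exponent of $K$ cannot be improved, since decodable games include Bernoulli bandits, for which regret $\Omega(\sqrt K)$ is unavoidable [3].

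The proof uses the following notation.

1. The *past* of a step is everything that has happened up to and including the previous report. It excludes the current state. The past determines the agent's mixed action and the vector $\lambda_t$, and $\|\lambda_t\|\le1$.
2. For a record $e=(a,o)$, let
$$\beta_e(s')=\frac{P(o,s'\mid s(e),a,b(e))}{P(o\mid s(e),a,b(e))}.$$
By decodability, given the past of step $t$, the state $s_t$ has law $\beta_{e_{t-1}}$.
3. For $F:\mathcal E\to\mathbb R$, let $Q_F(s,a,b)=\sum_oP(o\mid s,a,b)F(a,o)$.
4. For $F:\mathcal E\to\mathbb R$ and $w:S\to\mathbb R$, define the bet $g^{F,w}$ by
$$g^{F,w}(e,a')=Q_F(s(e),a',b(e))-F(e)-w(s(e)),$$
$$g^{F,w}(e^-)=\sum_s\beta_{e^-}(s)\,w(s).$$
The map $(F,w)\mapsto g^{F,w}$ is linear. Let $\mathcal G$ be its image, and let $\Pi$ be the orthogonal projection onto $\mathcal G$.
5. The updates of $A$ divide the episodes into *epochs*.

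**Lemma 4 (Fairness).** *For every $g\in\mathcal G$, at every step and against every opponent, $E[\langle g,\psi_t\rangle\mid\text{past}]=0$.*

Such a bet trades the outcome of the agent's action for the outcome that a second draw from the same mixed action would have had against the same hidden move. It also trades the value of the current state for its mean.

*Proof.* Let $g=g^{F,w}$, and let $x$ be the agent's mixed action. Condition on the past, the current state $s$, and the opponent's action $b$. The agent's action still has law $x$, so $F(e_t)$ has mean $\sum_ax(a)Q_F(s,a,b)$. By decodability, $s(e_t)=s$ and $b(e_t)=b$.

The terms in $Q_F$ and $F$ therefore cancel in expectation, leaving
$$\sum_{s'}\beta_{e_{t-1}}(s')w(s')-w(s).$$
This has mean zero, because $s$ has law $\beta_{e_{t-1}}$ given the past. □

**Lemma 5 (Complete insurance).** *There are a policy $\pi^*$ and bets $g_h^*\in\mathcal G$, with $\|g^*_h\|^2\le4T^2d$, such that for every sequence $e_1,\dots,e_T\in\mathcal E$,*
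$$\sum_{t=1}^T\Big(u(e_t)+\big\langle g^*_{h_t},\psi(e_{t-1},\pi^*(h_t),e_t)\big\rangle\Big)\ge V .$$

There may be exponentially many different bets $g_h^*$. What matters is that they all lie in the one space $\mathcal G$.

*Proof.* Let $\pi^*$ be a policy that guarantees $V$. Put $W(h)=0$ for sequences of length $T$. For a shorter sequence $h$ with last record $e^-$, where $e^-=*$ if $h$ is empty, define by backward induction
$$F_h(e)=u(e)+W(he),$$
$$w_h(s)=\min_b\sum_a\pi^*(a\mid h)\,Q_{F_h}(s,a,b),$$
$$W(h)=\sum_s\beta_{e^-}(s)\,w_h(s).$$
Then $W(\emptyset)$ is the expected payoff of $\pi^*$ against the opponent who always chooses a minimizing $b$. Hence $W(\emptyset)\ge V$.

Let $g_h^*=g^{F_h,w_h}$. The functions $F_h$ and $w_h$ take values in $[0,T]$, so every coordinate of $g_h^*$ has absolute value at most $2T$. For every record $e$,
$$\begin{aligned}\langle g_h^*,\psi(e^-,\pi^*(h),e)\rangle&=W(h)-F_h(e)+\Big(\sum_{a'}\pi^*(a'\mid h)\,Q_{F_h}(s(e),a',b(e))-w_h(s(e))\Big)\\&\ge W(h)-u(e)-W(he),\end{aligned}$$
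since the expression in parentheses is nonnegative by the definition of $w_h$. Summing along the sequence proves the claim. □

**Lemma 6 (Optimism).** *With probability at least $1-\delta$, the plan chosen in every episode has floor at least $V$.*

Fair bets see only noise in the counters, so the updates never exclude the bets of Lemma 5.

*Proof.* We use the following inequality of Pinelis [16, Theorem 3.5]. If $\nu$ martingale differences in a Euclidean space each have norm at most $c$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2\nu c^2))$.

Number all $KT$ steps consecutively. By Lemma 4, $E[\Pi\psi_t\mid\text{past}]=0$. Since the past determines $\lambda_t$, the matrices $\Pi\psi_t\lambda_t^\top$ are martingale differences of Frobenius norm at most $\sqrt2$.

Apply the inequality to every interval of steps, with $r^2$ equal to $\iota$ times its length. There are at most $K^2T^2$ intervals, and each fails with probability at most $2e^{-\iota/4}=\delta/(K^2T^2)$. So, with probability at least $1-\delta$, at every update
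$$\|\Pi Y\|_F^2\le\iota\nu.\tag{1}$$

Next we bound the number of updates. An update multiplies $\det A$ by
$$\det\Big(\mathrm{Id}+\frac{A^{-1/2}YY^\top A^{-1/2}}{\iota\nu}\Big)\ \ge\ 1+\frac{\|A^{-1/2}Y\|_F^2}{\iota\nu}\ \ge\ 2 .$$
It adds to $A$ a positive semidefinite matrix of trace $\|Y\|_F^2/(\iota\nu)\le2\nu/\iota\le\nu$. All eigenvalues of $A$ thus remain in $[1,1+KT]$, and $\det A\le(1+KT)^d$. Consequently, on every run,
$$\text{there are at most }J\text{ updates.}\tag{2}$$

Assume (1), and consider the start of an episode. For $g\in\mathcal G$, let $\hat g$ be obtained by setting the unknown coordinates of $g$ to zero. Let $(Y_j,\nu_j)$ be the counters used in the updates so far. The rows of $Y_j$ at unknown coordinates vanish, so
$$Y_j^\top\hat g=Y_j^\top g=(\Pi Y_j)^\top g .$$
By (1) and (2),
$$\hat g^\top A\hat g=\|\hat g\|^2+\sum_j\frac{\|(\Pi Y_j)^\top g\|^2}{\iota\nu_j}\le(J+1)\|g\|^2 .$$
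For the bets of Lemma 5 this is at most $L^2$, so every $\hat g_h^*$ is permitted. On sequences of known records, $\hat g_h^*$ pays the same as $g_h^*$. The plan that uses these bets and agrees with $\pi^*$ on such sequences therefore has floor at least $V$. □

**Lemma 7 (Small winnings).** *On every run and for every $k\le K$, the total winnings $\sum_t\langle g_t,\psi_t\rangle$ in the first $k$ episodes are at most*
$$L\sqrt d\,\Big(\sqrt{\iota(J+1)KT}+\sqrt2\,T(J+1)\Big).$$

An epoch ends before its bets can win much.

*Proof.* Consider the part of an epoch that lies in the first $k$ episodes. The matrix $A$ is fixed during it. Let $Y$ and $\nu$ be the counters after the counting step of its last episode. The winnings in this part equal
$$L\sum_t\lambda_t^\top A^{-1/2}\psi_t=L\operatorname{tr}(A^{-1/2}Y)\le L\sqrt d\,\|A^{-1/2}Y\|_F .$$
Before that last episode, either $Y$ was zero or the update condition had failed. One episode changes $\|A^{-1/2}Y\|_F$ by at most $\sqrt2\,T$, because the eigenvalues of $A$ are at least $1$. Hence
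$$\|A^{-1/2}Y\|_F\le\sqrt{\iota\nu}+\sqrt2\,T .$$
By (2) there are at most $J+1$ epochs, and their lengths $\nu$ sum to at most $KT$. The Cauchy–Schwarz inequality gives the bound. □

We can now prove the two remaining theorems.

*Proof of Theorem 3.* Assume the event of Lemma 6. If an episode produces no new record, its payoff plus its winnings is at least the floor of its plan, and hence at least $V$.

At most $D$ episodes produce a new record. Since $\|g_t\|\le L$, in each of these the payoff plus winnings falls short of $V$ by at most $T+\sqrt2\,LT\le2LT$.

Put $\alpha=2Td(J+1)\sqrt\iota$. Using Lemma 7, together with $D\le d\le J$ and $\iota\ge2$, we get
$$\begin{aligned}kV-\sum_{i\le k}U^i&\le\alpha\sqrt{KT}+2\sqrt2\,T^2d(J+1)^{3/2}+2DLT\\&\le\alpha\sqrt{KT}+7T^2d(J+1)^{3/2}\\&\le\alpha\sqrt{KT}+\alpha^2 .\end{aligned}$$
If $\alpha\le\sqrt{KT}$, this is at most $2\alpha\sqrt{KT}$, which is the claimed bound. Otherwise the trivial bound $KT$ is already less than $\alpha\sqrt{KT}$. □

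The agent need not know $K$. It can restart the algorithm on blocks of $2^j$ episodes, for $j=0,1,\dots$, with failure probability $\delta/2^{j+1}$ in block $j$. Summing the bounds shows that, with probability at least $1-\delta$, the average payoff over the first $k$ episodes is at least $V-\epsilon$ for all $k\ge\tilde O(d^4T^3/\epsilon^2)$ simultaneously.

*Proof of Theorem 1.* The case $\tau=0$ is Proposition 1. If $\kappa=1$, the game is decodable with $D=|S||X_1||X_2|$, and Theorem 3 applies. If $\kappa\ge2$ and $\tau\ge1$, a polynomial learner run with $\epsilon=\delta=0.1$ would have expected average payoff at least $0.9\cdot0.88$ in every game of Theorem 2(b). For large $n$, this contradicts that theorem. □

## 5 Conclusions

Whether the genericity assumption of [10] can be relaxed depends on when the observations arrive. With immediate observations it is unnecessary. With any positive lag it is sufficient for learning in polynomially many episodes, and it cannot be weakened even to allow a payoff to appear twice in a row. Adding the opponent's action to the reports makes the games of Theorem 2 decodable, so their exponential cost is a cost of imperfect monitoring.

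We have not optimized the polynomial in Theorem 3, and its planning step has size exponential in $T$. Our benchmark is the safety level against a fully informed opponent. If the opponent is known to be only partially informed, the safety level may be higher, and we do not know whether genericity suffices to learn it.
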